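# THE ROUND COMPLEXITY OF FEDERATED LEARNING WITH LOW-RANK HESSIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated second-order methods rely on the expectation that a loss with few large Hessian eigenvalues can be minimized in few rounds. We determine how many rounds this structure can save. Let the client losses be convex and arbitrarily heterogeneous, and let $\lambda$ be the ridge parameter. Suppose that the $k$-th eigenvalue of each client Hessian is everywhere at most $\sigma_k$, where $\sigma_k\ge\lambda$. The eigenvectors may change from point to point. We show that in high dimension the optimal number of rounds with model-sized messages is, up to logarithmic factors,
$$S=\min_{k\ge1}\sqrt{k\sigma_k/\lambda}.$$
The lower bound holds for every randomized protocol, with unlimited local computation and messages long enough to contain full Hessians. Our protocol attains this bound when the dimension is exponentially large in $k$. In arbitrary dimension it takes $\widetilde{\mathcal O}(\sqrt{k\sigma_k/\lambda}+mk)$ rounds for $m$ clients. Thus $k$ outlying eigenvalues multiply the round complexity by $\sqrt k$, whereas for quadratics they add at most $k$. Power-law decay improves on accelerated gradient descent by a polynomial factor exactly when it is faster than $1/k$.

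## 1 INTRODUCTION

In federated learning (FL) (McMahan et al., 2017), a round of communication usually costs far more than a local computation. Accelerated gradient descent needs about $\sqrt{L/\lambda}$ rounds, where $L$ is the largest Hessian eigenvalue. That count is the same whether one eigenvalue is large or all of them are.

Low-rank second-order methods try to exploit the difference. FHaN (Anonymous, 2027), for example, builds a Nyström approximation from a few Hessian columns and uploads one model-sized vector per round. Its analysis charges the approximation error to the first eigenvalue beyond the target rank. The analysis is local, however, and assumes similar clients and a Lipschitz Hessian. The obstacle to a global result is that the directions of high curvature move with the iterate. *How many rounds can low-rank Hessian structure save by itself, if clients may compute anything but must keep their messages at the size of the model?*

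We answer this question with upper and lower bounds that match up to logarithmic factors. Our contributions are the following.

- **A lower bound for all protocols.** For every eigenvalue profile, a constant-factor reduction of the optimality gap requires $\Omega(S/\log^{3/2}S)$ rounds, already in dimension polynomial in $S$ (Theorem 5.5). There is no span or oracle assumption.
- **A matching protocol.** Federated subspace-anchored refinement (FedSAR) converges globally under arbitrary heterogeneity. It takes $\mathcal O(S\log\frac1\varepsilon)$ rounds in sufficiently high dimension, and $\widetilde{\mathcal O}(\sqrt{k\sigma_k/\lambda}+mk)$ rounds in any dimension (Theorem 5.4).
- **A structural explanation.** Convexity limits the movement of the high-curvature directions. Around any point, and at any given scale, the loss grows like an $\mathcal O(k\sigma_k)$-smooth function on the orthogonal complement of a single subspace of dimension less than $4k$ (Lemma 5.3).

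## 2 RELATED WORK

**Federated second-order optimizers.** DANE (Shamir et al., 2014), FedNL (Safaryan et al., 2022) and FHaN obtain their fast rates from client similarity or from regularity of the Hessian. We use neither.

**Spectrum-dependent optimization.** On quadratics, conjugate gradients remove $k$ outliers in $k$ additional iterations (Axelsson & Lindskog, 1986). Liu et al. (2023) give an adaptive method with gradient complexity $\widetilde{\mathcal O}(\min_k\{k+\sqrt{\sigma_k/\lambda}\})$ for quadratics, and extend it to losses with Lipschitz Hessians. Doikov et al. (2024) remove the top eigenvalues under a Lipschitz Hessian or quasi-self-concordance. For convex problems, Yue et al. (2023) compress messages when one fixed matrix dominates all Hessians. Zhang & Sra (2025) and Lin & Zhang (2026) study a related class, functions with few unknown smooth pieces. Our assumption restricts only the eigenvalues.

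**Communication lower bounds.** Arjevani & Shamir (2015) prove an $\Omega(\sqrt{L/\lambda}\log\frac1\varepsilon)$ round bound for algorithms obeying a span condition. They divide a chain of quadratic terms between two machines, and the resulting Hessian has many large eigenvalues. Alistarh & Korhonen (2021) and Ghadiri et al. (2024) bound total bits, without spectral decay. We keep the idea of a divided chain and combine it with pointer chasing (Nisan & Wigderson, 1993). The new ingredient is a multiscale smoothing whose Hessian trace is only logarithmic in the chain length.

## 3 PRELIMINARIES

**Federated learning.** Client $j\in[m]$ holds a loss $f_j:\mathbb R^D\to\mathbb R$ and has a public weight $\omega_j\ge0$, with $\sum_j\omega_j=1$. The objective is
$$F(w)=\sum_{j=1}^m\omega_jf_j(w)+\frac\lambda2\|w\|^2. \tag{1}$$
Bounds $\Delta\ge F(0)-\min F$ and $G\ge\max_j\|\nabla f_j(0)\|$ are public. For $\varepsilon\le\frac12$, a point is *$\varepsilon$-accurate* if its optimality gap is at most $\varepsilon\Delta$. We write $\lambda_k(A)$ for the $k$-th largest eigenvalue of $A$.

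**Protocols.** In each round the server sends a message to every client, and every client replies. The server produces the output. Messages are bit strings, all parties may keep state and share randomness, and computation is free. A message is *model-sized* if it consists of $\mathcal O(D)$ numbers, each with a number of bits logarithmic in the problem parameters.

## 4 METHODOLOGY

FedSAR works in phases. In each phase a client replaces its loss by a surrogate whose high curvature is confined to a fixed subspace. Approximately minimizing the surrogates reduces the true gap by a constant factor.

### 4.1 Problem Formulation

Fix an index $k$, and write $\rho=\sigma_k$ and $L=\sigma_1$. Phase $t$ starts at a point $w$ with gap at most $\Delta_t=(3/4)^t\Delta$. We measure function values in units of $\Delta_t$ and lengths in units of $\sqrt{\Delta_t/\lambda}$. Within a phase we may therefore take $\lambda=\Delta_t=1$. Put $g=\nabla F(w)$ and
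$$B_j(h)=f_j(w+h)-f_j(w)-\langle\nabla f_j(w),h\rangle .$$
Then $F(w+h)-F(w)=\langle g,h\rangle+\frac12\|h\|^2+\sum_j\omega_jB_j(h)$.

### 4.2 Subspace-Anchored Surrogates

Let $\alpha=64k\rho$. Client $j$ finds a subspace $V_j$ of dimension $\mathcal O(k\log 2L)$ such that
$$B_j(z)\le\tfrac14+\tfrac\alpha2\|z\|^2\qquad\text{for all }z\perp V_j\text{ with }\|z\|\le4\sqrt{L/\alpha}. \tag{2}$$
Lemma 5.3 provides such a subspace. The client then takes a Moreau envelope in the directions orthogonal to it:
$$\widetilde B_j(h)=\min_{z\perp V_j}\Big\{B_j(h+z)+\tfrac\alpha2\|z\|^2\Big\},\qquad \Phi(h)=\langle g,h\rangle+\tfrac12\|h\|^2+\sum_j\omega_j\widetilde B_j(h). \tag{3}$$

> **Algorithm 1: FedSAR**
>
> Set $w=0$. Repeat $\lceil\log_{4/3}(1/\varepsilon)\rceil$ times, in the units of the current phase:
> 1. Each client uploads $\nabla f_j(w)$ and constructs $V_j$ and $\widetilde B_j$.
> 2. The server and clients find $h$ with $\Phi(h)\le\min\Phi+\frac14$.
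> 3. All parties set $w\leftarrow w+h/2$.

Solving a residual problem and taking a shortened step follows the iterative refinement scheme of Adil et al. (2019).

### 4.3 Minimizing the Surrogate

We give two implementations of step 2.

The *sketching solver* is an accelerated method. Each client tabulates tangent planes of $\widetilde B_j$ along $V_j$ and uploads short random sketches of their slopes. The server chooses a mixture of the planes, and the client returns the slope of that mixture.

The *cutting solver* exchanges only the bases of the $V_j$, query points and gradients. A gradient with a large component orthogonal to $\sum_jV_j$ yields a descent step. Any other gradient yields a useful cutting plane.

## 5 CONVERGENCE ANALYSIS

We state the assumptions and the structural lemma first, followed by the two main theorems.

**Assumption 5.1 (Convexity).** Each $f_j$ is convex and twice continuously differentiable.

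**Assumption 5.2 (Eigenvalue profile).** For a public sequence $\sigma_1\ge\sigma_2\ge\dots\ge\lambda$, we have $\lambda_k(\nabla^2f_j(w))\le\sigma_k$ for all $j$, all $w$ and all $k\le D$.

**Lemma 5.3 (One subspace per scale).** *Let $B:\mathbb R^D\to\mathbb R$ be convex and $C^2$, with $B(0)=0$ and $\lambda_k(\nabla^2B)\le\rho$ everywhere, where $\rho>0$. For every $r>0$ there is a subspace $V$ of dimension less than $4k$ such that*
$$B(z)\le8k\rho r^2\qquad\text{for all }z\perp V\text{ with }\|z\|\le r .$$

The proof is in Appendix A.2.

### 5.1 Convergence Analysis for FedSAR

**Theorem 5.4 (Upper bound).** *Let Assumptions 5.1 and 5.2 hold, let $k\ge1$, and put $\kappa=\sigma_1/\lambda$. FedSAR finds an $\varepsilon$-accurate point using model-sized messages, with the following guarantees. Here $C$ is an absolute constant.*

*(a) If $D\ge\exp\big(Ck\log^2(2k\kappa)\big)\log\frac{2m}{\varepsilon\delta}$, the sketching solver succeeds with probability at least $1-\delta$, and the total number of rounds is*
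$$\mathcal O\Big(\sqrt{k\sigma_k/\lambda}\;\log\tfrac1\varepsilon\Big).$$

*(b) For every $D$, the cutting solver succeeds deterministically. With $\ell=\log(2mk\kappa)$, the total number of rounds is*
$$\mathcal O\Big(\big(\sqrt{k\sigma_k/\lambda}+mk\ell^2\big)\,\ell\log\tfrac1\varepsilon\Big).$$

The proof is in Appendix B. The top eigenvalue is absent from the round count in (a) and enters (b) only through $\ell$. The bound $G$ affects only the number of bits per coordinate.

### 5.2 A Lower Bound for All Protocols

**Theorem 5.5 (Lower bound).** *There are absolute constants $c,S_0>0$ with the following property. Let $\sigma_1\ge\sigma_2\ge\dots\ge\lambda$ satisfy $S=\min_k\sqrt{k\sigma_k/\lambda}\ge S_0$. Let $b\ge1$ be an integer and let $D\ge S^{14}\ln(2b)$.*

*There is a distribution of instances with two equally weighted clients, satisfying Assumptions 5.1 and 5.2 with common bounds $\Delta$ and $G\le S\sqrt{\lambda\Delta}$, on which every randomized protocol with uploads of at most $b$ bits and at most*
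$$cS/\log^{3/2}S$$
*rounds finds a $\frac1{20}$-accurate point with probability at most $\frac1{10}$.*

The proof is in Appendix C. Downloads are unrestricted, and uploads may have $\frac12\exp(D/S^{14})$ bits. Duplicating the two clients extends the bound to any even $m$, with $mb$ in place of $b$ in the condition on $D$.

Taking the minimizing $k$ in Theorem 5.4(a) gives the characterization.

**Corollary 5.6.** *Fix a profile with $S\ge S_0$ and an even number of equally weighted clients. For all sufficiently large $D$, the optimal number of rounds for reaching accuracy $\frac1{20}$ with probability $\frac23$, using model-sized messages, lies between $cS/\log^{3/2}S$ and $CS$.*

### 5.3 Theoretical Comparisons

Table 1 specializes the results to fewer than $k$ outliers: $\sigma_i=L$ for $i<k$ and $\sigma_i=\rho$ for $i\ge k$, with $L\ge k\rho$.

**Table 1:** Rounds with fewer than $k$ outliers, omitting logarithmic factors. The quadratic bound refers to the spectrum of the global Hessian.

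| Result | Scope | Rounds |
|---|---|---|
| Accelerated gradient descent | convex losses | $\sqrt{L/\lambda}$ |
| Conjugate gradients; Liu et al. (2023) | quadratics | $k+\sqrt{\rho/\lambda}$ |
| Theorem 5.4(a) | convex losses, high dimension | $\sqrt{k\rho/\lambda}$ |
| Theorem 5.4(b) | convex losses, any dimension | $mk+\sqrt{k\rho/\lambda}$ |
| Theorem 5.5 | lower bound, all protocols | $\sqrt{k\rho/\lambda}$ |

When $m^2k\le\rho/\lambda$, the last two rows agree, so the characterization already holds in polynomial dimension. The lower bound also shows that the guarantee for quadratics does not extend to general convex losses, however many Hessian columns are sampled or transmitted.

## 6 CONSEQUENCES AND BOUNDARY CASES

**Power-law spectra.** Let $\sigma_k=\max\{\lambda,Lk^{-a}\}$ and $\kappa=L/\lambda$. Then
$$S=\sqrt\kappa\quad(a\le1),\qquad S=\Theta\big(\kappa^{1/(2a)}\big)\quad(a>1).$$
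For $a\le1$, no protocol improves on accelerated gradient descent by more than logarithmic factors. Quadratics with the same spectrum need only $\widetilde{\mathcal O}(\kappa^{1/(2+a)})$ rounds. For $a>1$ and fixed $m$, Theorem 5.4(b) gives $\widetilde{\mathcal O}(\kappa^{1/(a+1)})$ rounds in every dimension. The threshold $a=1$ therefore does not depend on the exponential dimension in part (a).

**Boundary cases.** The results have four limitations.

1. In moderate dimension, the bounds do not match when $mk$ dominates.
2. We count communication only and give no efficient algorithm for finding $V_j$.
3. The lower bound uses the condition $\sigma_k\ge\lambda$, which allows a tail of eigenvalues at the level of the regularizer. It says nothing about losses of exactly low rank.
4. The lower bound concerns constant accuracy, and imposes no bound on heterogeneity or on the Lipschitz constant of the Hessian. Such additional assumptions can permit faster methods.

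## 7 CONCLUSION

With free local computation and model-sized messages, a high-dimensional convex federated problem behaves as if its smoothness constant were $\min_kk\sigma_k$. The size of the outlying eigenvalues can be made almost irrelevant, but their number costs a factor $\sqrt k$ that no protocol avoids. It remains open to remove the term $mk$ in polynomial dimension and to compute the subspaces efficiently.

## REFERENCES

D. Achlioptas. Database-friendly random projections. *J. Comput. Syst. Sci.*, 2003.

D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

D. Alistarh, J. Korhonen. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.

Anonymous. Leveraging low-rank Hessian structures for communication-efficient federated learning. Submitted to *ICLR*, 2027.

Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

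O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.

S. Bubeck, Y. T. Lee, M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.

N. Doikov, S. Stich, M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

Z. Lin, Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I. arXiv:2601.14680, 2026.

Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

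B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

M. Safaryan, R. Islamov, X. Qian, P. Richtárik. FedNL: Making Newton-type methods applicable to federated learning. *ICML*, 2022.

O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

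Z. Zhang, S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.

## A AUXILIARY LEMMAS

### A.1 Standard Facts

**(F1)** Every half-space containing the centroid of a log-concave density has mass at least $1/e$ (Lovász & Vempala, 2007).

**(F2)** Under a centered Gaussian, an intersection of origin-symmetric slabs has probability at least the product of their probabilities (Šidák, 1967).

**(F3)** Given $M\ge2$ vectors of norm at most $A$ and a tolerance $t\le A^2$, a scaled random sign matrix with $\mathcal O(A^4t^{-2}\log(M/\delta))$ rows preserves all their inner products to within $t$, with probability at least $1-\delta$ (Achlioptas, 2003, with polarization).

### A.2 Proof of Lemma 5.3

*Proof.* We combine a maximum principle with the classical maximal-volume method for comparing widths of convex bodies.

Let $\eta=8k\rho r^2$ and $\mathcal C=\{B\le\eta\}$. This closed convex set contains $0$ in its interior. Its polar $\mathcal C^\circ$ is therefore compact, and
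$$\mathcal C=\{x:\langle a,x\rangle\le1\text{ for all }a\in\mathcal C^\circ\}.$$
If $\mathcal C^\circ$ spans fewer than $4k$ dimensions, take $V$ to be its span. Otherwise choose $a_1,\dots,a_{4k}\in\mathcal C^\circ$ spanning a parallelepiped of maximal volume. Let $A$ have these columns, and let $s>0$ be its $3k$-th largest singular value.

*The polar is close to a subspace.* Let $d_i$ be the distance from $a_i$ to the span of the other columns. Then
$$\sum_id_i^{-2}=\operatorname{tr}(A^\top A)^{-1}\ge k/s^2,$$
so some $d_i\le2s$. Let $V$ be the span of the columns other than this $a_i$. By maximality of the volume, every point of $\mathcal C^\circ$ is within $2s$ of $V$. Hence $\mathcal C$ contains every $z\perp V$ with $\|z\|\le1/(2s)$. It remains to show that $1/(2s)\ge r$.

*Some section of $\mathcal C$ is small.* In the span of the top $3k$ left singular vectors of $A$, impose the $2k$ equations $\langle a_{2i-1}+a_{2i},x\rangle=0$. The solutions contain a $k$-dimensional subspace $\mathcal E$. For $x\in\mathcal E$,
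$$\max_i\langle a_i,x\rangle=\|A^\top x\|_\infty\ge\frac{s\|x\|}{2\sqrt k}.$$
Thus $\mathcal C\cap\mathcal E$ lies in the ball of radius $2\sqrt k/s$.

*Maximum principle.* Suppose $1/(2s)<r$. Choose $t$ with $2\sqrt k/s<t<4\sqrt k\,r$, and put $\rho'=2\eta/t^2>\rho$. On $\mathcal E$, the function $B(x)-\frac{\rho'}2\|x\|^2$ vanishes at $0$ and is positive on the sphere of radius $t$. It therefore has a local minimum inside that sphere. At this point the restriction of $\nabla^2B$ to $\mathcal E$ is at least $\rho'I$. The Courant–Fischer theorem gives $\lambda_k(\nabla^2B)\ge\rho'>\rho$, a contradiction. □

## B PROOF OF THEOREM 5.4

We use the units of Section 4.1, so that $1\le\rho\le L=\kappa$.

**Precision.** Put $K=2kL$ in part (a) and $K=2mkL$ in part (b). Transmitted scalars and vectors are rounded to error at most $\zeta=K^{-C'}$, where $C'$ is a large absolute constant. A quantity is *negligible* if it is at most $K^{\mathcal O(1)}\sqrt\zeta$, with an exponent independent of $C'$. Each solver makes $K^{\mathcal O(1)}$ iterations, independently of $\zeta$. We can thus choose $C'$ so that all negligible errors in a phase total less than $1/100$.

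The gradients in step 1 have norm $\mathcal O\big((\kappa+G/\sqrt{\lambda\Delta})/\sqrt\varepsilon\big)$, with $G,\lambda,\Delta$ in their original units. All other transmitted numbers are bounded by a polynomial in $K$ and $D$. Logarithmically many bits per number therefore suffice.

### B.1 Progress in One Phase

*Construction of $V_j$.* Apply Lemma 5.3 to $B_j$ at the radii $2^i/\sqrt\alpha$, for $0\le i\le\lceil\log_2(4\sqrt L)\rceil$, and add the resulting subspaces. The sum has dimension $\mathcal O(k\log2L)$. For $z$ orthogonal to it with $\|z\|\le4\sqrt{L/\alpha}$, the smallest radius that is at least $\|z\|$ gives
$$B_j(z)\le8k\rho\max\{1/\alpha,\,4\|z\|^2\}\le\tfrac18+\tfrac\alpha2\|z\|^2.$$
Let $V_j$ be spanned by a rounded orthonormal basis of this sum. A vector $z\perp V_j$ in the stated range has a negligible component in the unrounded subspace. Since $\|\nabla B_j(z)\|\le L\|z\|$, inequality (2) follows.

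*Smoothness.* The function $\widetilde B_j$ is convex, and $0\le\widetilde B_j\le B_j$. Let $z$ attain the minimum in (3) at $h$. Using the same $z$ at other points shows that $\widetilde B_j$ is $L$-smooth, with gradient $\nabla B_j(h+z)$ at $h$. The component of this gradient orthogonal to $V_j$ is $-\alpha z$. Using $z-u$ at the point $h+u$ then gives
$$\widetilde B_j(h+u)\le\widetilde B_j(h)+\langle\nabla\widetilde B_j(h),u\rangle+\tfrac\alpha2\|u\|^2\qquad(u\perp V_j). \tag{4}$$

*Comparison with $F$.* Suppose $\|h\|\le4$. Since $\frac\alpha2\|z\|^2\le B_j(h)\le8L$, inequality (2) applies to $-z$. By convexity,
$$B_j(h/2)\le\tfrac12B_j(h+z)+\tfrac12B_j(-z)\le\tfrac12\widetilde B_j(h)+\tfrac18 .$$
Consequently,
$$F(w+h/2)-F(w)\le\tfrac12\Phi(h)-\tfrac18\|h\|^2+\tfrac18\qquad(\|h\|\le4). \tag{5}$$
The left side is at least $-1$, so $\Phi(h)\ge\frac14\|h\|^2-\frac94$ on this ball. Since $\Phi$ is convex and $\Phi(0)=0$, its minimizer $h^*$ satisfies
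$$\|h^*\|\le3,\qquad\Phi(h^*)\ge-\tfrac94,\qquad\{\Phi\le1\}\subset\{\|h\|\le4\}. \tag{6}$$

Let $\gamma\le1$ be the current gap. Since $\widetilde B_j\le B_j$, we have $\Phi(h^*)\le-\gamma$. If $\Phi(h)\le\Phi(h^*)+\frac14$, then (5) and (6) bound the next gap by $\gamma/2+\frac14\le\frac34$. Algorithm 1 is therefore correct, and it remains to count the rounds in step 2.

### B.2 The Sketching Solver

*Models.* Let $\mathcal B$ be the ball of radius $4$. Client $j$ fixes a $\zeta$-net $\mathcal N_j$ of the radius-$8$ ball in $V_j$, of size $\exp(\mathcal O(k\log^2K))$. Given $y\in\mathcal B$, let $h\mapsto b_{ji}+\langle a_{ji},h\rangle$ be the tangent planes of $\widetilde B_j$ at the points of $y+\mathcal N_j$. Define
$$M_y(h)=\langle g,h\rangle+\tfrac12\|h\|^2+\sum_j\omega_j\max_i\{b_{ji}+\langle a_{ji},h\rangle\}.$$
For $h\in\mathcal B$, write $h-y=v+u$ with $v\in V_j$ and $u\perp V_j$, and apply (4) at $y+v$. Replacing $v$ by its nearest net point lowers the tangent's value at $h$ by at most $9L\zeta$. Hence
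$$M_y(h)\le\Phi(h)\le M_y(h)+\tfrac\alpha2\|h-y\|^2+\text{negligible}. \tag{7}$$
This remains true if the clients receive $y$ rounded toward zero.

*Acceleration.* We use the scheme of Tseng (2008). Start from $x_0=u_0=0$, put $\tau_t=2/(t+2)$, and set
$$y_t=(1-\tau_t)x_t+\tau_tu_t,\qquad u_{t+1}\approx\arg\min_{h\in\mathcal B}\psi_t(h),\qquad x_{t+1}=(1-\tau_t)x_t+\tau_tu_{t+1},$$
where $\psi_t(h)=M_{y_t}(h)+\frac{\tau_t\alpha}2\|h-u_t\|^2$. We show below how to find $u_{t+1}\in\mathcal B$ at negligible distance from the exact minimizer.

Write $e_t=\Phi(x_t)-\Phi(h^*)$. Up to negligible errors, (7) and convexity of $M_{y_t}$ give $\Phi(x_{t+1})\le(1-\tau_t)\Phi(x_t)+\tau_t\psi_t(u_{t+1})$. The function $\psi_t$ is $\tau_t\alpha$-strongly convex and $K^{\mathcal O(1)}$-Lipschitz on $\mathcal B$, so
$$e_{t+1}\le(1-\tau_t)e_t+\tfrac{\tau_t^2\alpha}2\big(\|h^*-u_t\|^2-\|h^*-u_{t+1}\|^2\big)+\text{negligible}.$$
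Divide by $\tau_t^2$ and sum, using $\tau_0=1$ and $(1-\tau_t)/\tau_t^2\le1/\tau_{t-1}^2$. This yields $e_N\le18\alpha/(N+1)^2+1/100$. Thus $N=\lceil10\sqrt\alpha\rceil$ steps suffice, including the final rounding.

*One step in two rounds.* Replace each maximum in $\psi_t$ by an average with probability weights $\pi_{ji}$, and call the result $\psi_\pi$. By the minimax theorem, $\min_{\mathcal B}\psi_t=\max_\pi\min_{\mathcal B}\psi_\pi$. Up to a term independent of $\pi$,
$$\min_{\mathcal B}\psi_\pi=\sum_{j,i}\omega_j\pi_{ji}b_{ji}-\chi(\|a(\pi)\|),\qquad a(\pi)=g-\tau_t\alpha u_t+\sum_{j,i}\omega_j\pi_{ji}a_{ji},$$
where $\chi(s)=\max_{0\le r\le4}\{sr-(1+\tau_t\alpha)r^2/2\}$ is $4$-Lipschitz.

In the first round the clients upload all $b_{ji}$ and sketches of all $a_{ji}$, using a fresh shared matrix from (F3) with tolerance $\zeta^2$. The server sketches its copy of $g-\tau_t\alpha u_t$. All these vectors have norm $K^{\mathcal O(1)}$. The coefficients in $a(\pi)$ sum to $2$, so the server learns $\|a(\pi)\|$ to within $\mathcal O(\zeta)$ for every $\pi$ simultaneously. It selects a $\pi$ that is optimal to within $\mathcal O(\zeta)$.

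In the second round the server sends each client its weights, rounded to $\ell_1$ error $\zeta$. The client returns $\sum_i\pi_{ji}a_{ji}$. The minimizer $h_\pi$ of $\psi_\pi$ is the projection of $-a(\pi)/(1+\tau_t\alpha)$ onto $\mathcal B$, so the server now knows it up to negligible error. If $\bar u$ minimizes $\psi_t$, then
$$\psi_\pi(\bar u)\le\psi_t(\bar u)\le\psi_\pi(h_\pi)+\mathcal O(\zeta).$$
Since $\psi_\pi$ is $1$-strongly convex, $\|h_\pi-\bar u\|=\mathcal O(\sqrt\zeta)$, as required.

By a union bound over all steps, sketches of length $K^{\mathcal O(1)}\log\frac{2m}{\varepsilon\delta}$ suffice. Under the hypothesis on $D$, a client's whole table contains at most $D$ numbers. Each phase takes $\mathcal O(\sqrt{k\rho})$ rounds, which proves (a). □

### B.3 The Cutting Solver

This solver combines center-of-gravity cuts with a line search of the kind used in geometric descent (Bubeck et al., 2015).

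The clients first upload the bases of the $V_j$, in $\mathcal O(k\log2L)$ rounds. Let $V=\sum_jV_j$, and let $n=\mathcal O(mk\log2L)$ be a positive upper bound on its dimension. By (4), $\Phi$ is $\beta$-smooth along $V^\perp$, where $\beta=\alpha+1$. One round gives the server $\nabla\Phi$ at a chosen point, up to negligible error.

Let $\nu=\mathcal N(0,s^2I)$ with $s=\beta^{-1/4}/32$. Start from $x=0$ and $\mathcal P=\mathbb R^D$. Repeat the following steps $N=\lceil C(\sqrt\beta+n\log(2nL))\rceil$ times, and then output $x$.

1. Let $c$ be the centroid of $\nu$ restricted to $\mathcal P$.
2. Find $y\in[x,c]$ with $\Phi(y)\le\Phi(x)$ and $\langle\nabla\Phi(y),c-y\rangle\ge0$, both up to negligible error. Obtain an estimate $d$ of $\nabla\Phi(y)$, and let $d^\perp$ be its projection onto $V^\perp$.
3. If $\|d^\perp\|>\beta^{1/4}$, *descend*: set $x=y-d^\perp/\beta$. Otherwise *cut*: set $x=y$ and intersect $\mathcal P$ with $\{h:\langle d,h-c\rangle\le0\}$.

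*Boundedness and line search.* By (F1), $\nu(\mathcal P)\ge e^{-N}$ throughout. Jensen's inequality gives $\langle\theta,c\rangle\le N+s^2\|\theta\|^2/2$ for all $\theta$, so $\|c\|\le s\sqrt{2N}$.

A descent step lowers $\Phi$ by at least $\|d^\perp\|^2/(4\beta)\ge1/(4\sqrt\beta)$, and all increases of $\Phi$ are negligible. By (6), the points $x$ and $y$ stay in the ball of radius $4$. It follows that $\|d\|\le15L$ and that there are at most $10\sqrt\beta$ descents.

For step 2, let $\varphi(t)=\Phi(x+t(c-x))$. Bisect $[0,1]$ according to the estimated sign of $\varphi'$ until the interval $[t_0,t_1]$ has length at most $\zeta$. Up to negligible error, either $t_0=0$ or $\varphi'(t_0)\le0$, and either $t_1=1$ or $\varphi'(t_1)\ge0$. Both $\varphi$ and $\varphi'$ are $K^{\mathcal O(1)}$-Lipschitz, so the point at $t_1$ has the two required properties. This takes $\mathcal O(\log K)$ rounds.

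*Number of cuts.* If some $y$ has $\Phi(y)\le\Phi(h^*)+\frac15$, then the rounded output has gap at most $\frac14$. Suppose that no $y$ does. By convexity and step 2, every cut then satisfies $\langle d,c-h^*\rangle\ge\frac18$. After $q$ cuts with normals $d_1,\dots,d_q$,
$$\mathcal P\supset h^*+\mathcal A,\qquad\mathcal A=\{\xi:|\langle d_i,\xi\rangle|\le\tfrac18\text{ for all }i\}.$$

Let $\xi\sim\nu$. Each event $|\langle d_i^\perp,\xi\rangle|\le\frac1{16}$ has probability at least $0.95$. Independently of these events, all coordinates of $\xi$ in an orthonormal basis of $V$ have magnitude at most $1/(240L\sqrt n)$ with probability at least $(16L\sqrt n)^{-n}$. Together the events imply $\xi\in\mathcal A$.

By symmetry of $\mathcal A$, we have $\nu(h^*+\mathcal A)\ge e^{-\|h^*\|^2/(2s^2)}\nu(\mathcal A)$. Facts (F1) and (F2) now give
$$(1-1/e)^q\ \ge\ \nu(\mathcal P)\ \ge\ e^{-4608\sqrt\beta}\,(0.95)^q\,(16L\sqrt n)^{-n}.$$
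Hence $q=\mathcal O(\sqrt\beta+n\log(2nL))$. For large $C$, cuts and descents together number fewer than $N$, a contradiction.

Each phase takes $\mathcal O(N\log K)$ rounds, which proves (b). □

## C PROOF OF THEOREM 5.5

The two clients, Alice and Bob, hold alternating pointers in a tree. We construct losses for which an accurate point nearly identifies the leaf that the pointers lead to.

Let $T=2^J$ be sufficiently large, and set
$$p=12J,\qquad E=3pJT,\qquad\mu=\frac1{800TE},\qquad R=\frac{8\sqrt T}\mu,\qquad Q=T^6 .$$
We first use the ridge parameter $\mu$ and rescale in Section C.4.

### C.1 Pointers and Vectors

Take the complete $N$-ary tree of depth $n=2T-2$, with $N=bT^7$. Alice owns the internal nodes of even depth and Bob owns those of odd depth. Each internal node $v$ has an independent, uniformly random child $v^+$, known only to its owner. The *true path* starts at the root $v_0$ and follows $v_{i+1}=v_i^+$.

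Fix public unit vectors $u_v\in\mathbb R^D$, one per node, whose pairwise inner products are at most $1/Q$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability once
$$D\ge CT^{13}\ln(bT). \tag{8}$$
Any signed sum of $q\le Q$ distinct vectors $u_v$ has squared norm at most $2q$. It follows that
$$\|x\|\le5R\quad\Longrightarrow\quad\#\{v:|\langle u_v,x\rangle|>\tfrac12\}<Q. \tag{9}$$
Indeed, $Q$ such nodes would give $Q/2<5R\sqrt{2Q}$, that is, $T^6<200R^2=\mathcal O(T^5J^4)$.

Each client builds a private *link tree* with a dummy root $o$. For Alice, the only child of $o$ is $v_0$. For Bob, its children are all nodes of depth one. The children of any other link-tree node $v$ are the internal nodes among the original children of $v^+$. Both link trees have depth $T-1$.

At a point $x$, the edge entering $v$ has *value* $\langle u_v-u_{v^+},x\rangle$. Call the edge *active* if its value exceeds $1$. Distinct edges of one link tree involve disjoint pairs of vectors. By (9), fewer than $Q$ edges are active when $\|x\|\le5R$.

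### C.2 A Smooth Maximum with a Cutoff

Let $\phi(z)=(1+z/p)_+^p$. For $\ell>0$, define $\operatorname{smax}_\ell(y_1,y_2,\dots)$ as the unique $t$ satisfying
$$\sum_i\phi\big((y_i-t)/\ell\big)=1 .$$
This function is nondecreasing in each argument. It is convex because its epigraph is convex, and it is $C^2$ by the implicit function theorem. Moreover,
$$\max_iy_i\le\operatorname{smax}_\ell(y)\le\max_iy_i+p\ell .$$
An argument at least $p\ell$ below the maximum contributes zero to the defining sum and to its first two derivatives.

Let $W(x)=\operatorname{smax}_\ell(y_1(x),y_2(x),\dots)$ for convex $C^2$ functions $y_i$. Put $z_i=(y_i-W)/\ell$ and $\pi_i=\phi'(z_i)/\sum_l\phi'(z_l)$. Differentiating the defining equation gives $\nabla W=\sum_i\pi_i\nabla y_i$ and
$$\nabla^2W=\sum_i\pi_i\nabla^2y_i+\frac{\sum_i\phi''(z_i)(\nabla y_i-\nabla W)(\nabla y_i-\nabla W)^\top}{\ell\sum_i\phi'(z_i)}. \tag{10}$$

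Write $r_i=(1+z_i/p)_+$, so that $\sum_ir_i^p=1$. If at most $Q$ of the $r_i$ are nonzero, then $r_i\le1$ and Hölder's inequality give
$$\sum_i\phi'(z_i)=\sum_ir_i^{p-1}\ge1,\qquad\sum_i\phi''(z_i)\le\sum_ir_i^{p-2}\le Q^{2/p}=2. \tag{11}$$

### C.3 Smoothing the Best Path

Fix one link tree. For a descendant $v'$ of $v$, let $P(v,v')$ be the sum of the edge values between them, which is linear in $x$. Let $X_i(v)$ be the maximum of $P(v,v')$ over descendants at distance less than $2^i$, including $v$ itself.

We smooth this maximum one length scale at a time. Put $A_i=3p\,i\,2^{i-1}$ and $C_i=A_i+3p2^i$, so that $A_{i+1}=A_i+C_i$. Define $W_0(v)=0$ and
$$W_{i+1}(v)=\operatorname{smax}_{2^i}\Big(W_i(v),\ \big(P(v,v')+W_i(v')-C_i\big)_{v'}\Big), \tag{12}$$
where $v'$ ranges over the descendants at distance exactly $2^i$.

**Lemma C.1.** *For $0\le i\le J$, the function $W_i(v)$ is convex and $C^2$, and*
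$$X_i(v)-A_i\le W_i(v)\le X_i(v)+p2^i. \tag{13}$$
*If $\|x\|\le5R$, then $\operatorname{tr}\nabla^2W_i(v)\le64i$.*

*Proof.* Convexity and smoothness follow from Section C.2. The bounds (13) follow by induction, because $X_{i+1}(v)$ is the maximum of $X_i(v)$ and the quantities $P(v,v')+X_i(v')$.

For the trace, we first show that few arguments contribute to (12). Consider a node $v'$ such that neither its entering edge nor any edge below it is active. Its parent is at distance $2^i-1$ from $v$, so $P(v,v')\le X_i(v)+1$. Also $X_i(v')\le2^i-1$. By (13), the corresponding argument is at most
$$W_i(v)+A_i+(p+1)2^i-C_i\le W_i(v)-p2^i,$$
and therefore contributes zero. Each active edge enters or lies below at most one node $v'$ at the given distance. Including the first argument, at most $Q$ arguments contribute, so (11) applies.

By induction, the gradient of each argument in (12) is a convex combination of gradients of path sums with fewer than $2^{i+1}$ edges. Its squared norm is thus at most $8\cdot2^i$. Each difference in (10) has squared norm at most $32\cdot2^i$. Since $\ell=2^i$, the last term of (10) has trace at most $64$. The first term is an average of Hessians from the previous level, which completes the induction. □

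Let $W=W_J(o)$ and $X=X_J(o)$. Then $|W-X|\le E$ and $0\le X\le2\sqrt T\|x\|$.

To control the Hessian far from the origin, we take a maximum with a radial function, adapting a device from oracle lower bounds (Woodworth & Srebro, 2016):
$$\widehat W=\operatorname{smax}_T(W,\varrho),\qquad\varrho(x)=4\sqrt T\Big(\sqrt{\|x\|^2+R^2}-2R\Big).$$
For $\|x\|\le R$ we have $W-\varrho\ge2\sqrt TR-E>pT$, so $\widehat W=W$. For $\|x\|\ge5R$ the same bound holds for $\varrho-W$, so $\widehat W=\varrho$. Everywhere, $\widehat W\ge W$.

We also have $\nabla^2\varrho\preceq\frac\mu2I$ and $\|\nabla\varrho-\nabla W\|\le6\sqrt T$. By (10), (11) and Lemma C.1, the matrix $\nabla^2\widehat W$ is everywhere bounded by $\frac\mu2I$ plus a positive semidefinite matrix of trace at most $64J+72$. Therefore
$$\lambda_k\big(\nabla^2\widehat W(x)\big)\le\frac{64J+72}k+\frac\mu2\qquad\text{for all }x\text{ and }k. \tag{14}$$

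### C.4 Accurate Points Identify the Leaf

Give Alice the loss $\widehat W_A(x)-\langle u_{v_0},x\rangle$ and Bob the loss $\widehat W_B(x)$, each built from that client's link tree. The objective is
$$F(x)=\tfrac12\big(\widehat W_A(x)+\widehat W_B(x)-\langle u_{v_0},x\rangle\big)+\tfrac\mu2\|x\|^2 .$$

*Lower estimate.* The first $i$ pointers of the true path split into one path in each link tree. Their values telescope to $\langle u_{v_0}-u_{v_i},x\rangle$. Hence
$$F(x)\ge-E-\tfrac12\langle u_{v_i},x\rangle+\tfrac\mu2\|x\|^2\qquad(0\le i\le n). \tag{15}$$
The average of the $u_{v_i}$ has squared norm at most $2/T$. Averaging (15) over $i$ gives $\min F\ge-E-1/(4\mu T)=-201E$. Since $F(0)\le E$, we may take $\Delta=202E$. We may also take $G=3\sqrt T$, for which $G\le6T\sqrt{\mu\Delta}$.

*Upper estimate.* Let $a=100E$ and $x^\circ=a\sum_{i=0}^nu_{v_i}$. Then $\|x^\circ\|^2\le4Ta^2\le R^2$. Up to an error of $2Ta/Q\le\frac12$, the quantity $\langle u_v,x^\circ\rangle$ equals $a$ on the true path and $0$ elsewhere.

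A node $v$ lies on the true path exactly when $v^+$ does. Every edge value at $x^\circ$ is therefore at most $1$, and $\widehat W_A(x^\circ),\widehat W_B(x^\circ)\le T+pT\le E$. Thus
$$\min F\le E-\tfrac12\big(a-\tfrac12\big)+2\mu Ta^2\le-23E .$$

A $\frac1{20}$-accurate point $x$ consequently has $F(x)\le-12E$. By (15),
$$\langle u_{v_n},x\rangle\ge22E+\mu\|x\|^2 .$$
This implies $\|x\|\le1/\mu\le R$ and $\langle u_{v_n},x\rangle>\frac12$. By (9), an accurate output determines a list of fewer than $Q$ nodes that contains $v_n$.

*Fitting the profile.* Choose $T$ to be the largest power of two with $(64J+72)/\mu\le S^2/2$. The left side is $\Theta(T^2J^3)$, so $T=\Theta(S/\log^{3/2}S)$. Multiply the losses and the regularizer by $\lambda/\mu$. By (14), the $k$-th eigenvalue of each client Hessian is at most
$$\frac{\lambda S^2}{2k}+\frac\lambda2\le\sigma_k .$$
For large $S_0$, we have $6T\le S$, and the hypothesis on $D$ implies (8).

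### C.5 Finding the Leaf Takes $n$ Rounds

This last step is the pointer-chasing argument of Nisan & Wigderson (1993), included for completeness. By averaging, it suffices to consider a deterministic protocol with $n-1$ rounds. We may let both clients see all earlier uploads, since these determine the downloads.

Let $Z_t$ consist of the uploads in the first $t$ rounds together with $v_0,\dots,v_t$. Each value of $Z_t$ imposes separate conditions on the two inputs, so the inputs are independent given $Z_t$. Let $\delta_t$ be the expected total variation distance between the law of $v_{t+1}$ given $Z_t$ and the uniform law on the children of $v_t$. Then $\delta_0=0$.

Let $t\le n-2$, and suppose that Alice owns $v_t$. The other case is symmetric. Let $Y$ consist of $Z_t$ and Bob's next upload. Conditional independence has two consequences:

- Alice's input has the same law given $Y$ as given $Z_t$.
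- Bob's input has the same law given $Z_{t+1}$ as given $Y$.

For a node $v$ owned by Bob, let $d(Y,v)\in[0,1]$ be the total variation distance from uniform of $v^+$ given $Y$. The two facts imply
$$\delta_{t+1}=\mathbb E\,d(Y,v_{t+1})\le\delta_t+\mathbb E\,\frac1N\sum_{v\text{ child of }v_t}d(Y,v).$$
The pointers are independent, so $\sum_vI(v^+;Y)\le H(Y)\le n(4b+\ln N)$, in nats. By Pinsker's and Jensen's inequalities,
$$\delta_{t+1}\le\delta_t+\sqrt{\frac{n(4b+\ln N)}{2N}} .$$

The output is determined by $Z_{n-1}$. It therefore yields a list of fewer than $Q$ nodes containing $v_n$ with probability at most
$$\frac QN+n\sqrt{\frac{n(4b+\ln N)}{2N}}=\mathcal O(1/T).$$
This is below $\frac1{10}$ for large $S_0$. Since $n-1=2T-3=\Omega(S/\log^{3/2}S)$, the theorem follows. □
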